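\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\W}{\mathcal W}
\newcommand{\dH}{d_{\rm H}}
\newcommand{\WH}{W_{\rm H}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Hamming distance]{How many points separate a beta-Jacobi ensemble from a beta-Laguerre ensemble?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ma and Shen showed that a rescaled beta-Jacobi ensemble with $m$ points and parameters $a_1,a_2$ is close in total variation to a beta-Laguerre ensemble if $\sigma=a_1m/a_2\to0$, but not if $\sigma$ has a positive limit. We ask how many points must be changed once this approximation fails. Fix $\beta>0$ and let $m\to\infty$ with $\beta m/(2a_1)$ converging in $(0,1)$. If $\sigma$ has a finite positive limit, the least expected number of unshared points over all couplings is $m^{(1-2/\beta)_++o(1)}$, so there is a transition at $\beta=2$. If $a_1=o(a_2)$ and $\sigma$ is bounded away from zero, this number is at most $m^{o(1)}\sigma(m/\sigma)^{(1-2/\beta)_+}$, which is sharp up to the factor $m^{o(1)}$ for $\beta\le2$ and for $\beta\ge4$.
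\end{abstract}
\maketitle

\section{Introduction}

Let $P$ and $Q$ be the laws of two random configurations of $m$ unordered points. A coupling $(X,Y)$ of $P$ and $Q$ can be judged in two ways.

(1). The total variation distance $\|P-Q\|_{\rm TV}=2\inf\PP(X\ne Y)$ asks that all the points coincide.

(2). Let $\dH(X,Y)$ be $m$ minus the number of common points, counted with multiplicity. The Hamming distance
$$\WH(P,Q)=\inf\E\,\dH(X,Y)$$
counts the points that have to be changed. A point moved by any amount, however small, counts as changed.

Fix $\beta>0$, let $a_1,a_2>\frac\beta2(m-1)$, and put $r=1+\frac\beta2(m-1)$ and $a=a_1+a_2$. The beta-Jacobi ensemble $\lambda\in[0,1]^m$ and the beta-Laguerre ensemble $\mu\in[0,\infty)^m$ have densities proportional to
$$\prod_{i<j}|x_i-x_j|^\beta\prod_ix_i^{a_1-r}(1-x_i)^{a_2-r}\quad\text{and}\quad\prod_{i<j}|x_i-x_j|^\beta\prod_ix_i^{a_1-r}e^{-x_i/2}.$$

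For $\beta=1$ they describe the squared singular values of a block of a Haar orthogonal matrix and of a Gaussian matrix. Jiang \cite{J06}, Jiang and Ma \cite{JM} and Stewart \cite{St} determined which blocks are Gaussian in total variation. For general $\beta$, Jiang \cite{J13} proved a total variation approximation when $m\asymp a_1=o(\sqrt{a_2})$ and used it to transfer limit theorems. Ma and Shen \cite{MS} found the threshold. With
$$\sigma=a_1m/a_2,$$
the distance $\|\mathcal L(2a\lambda)-\mathcal L(\mu)\|_{\rm TV}$ tends to zero if $\sigma\to0$, and does not if $\sigma$ has a positive limit.

The failure of this approximation does not tell us whether one point is responsible or all of them. The known comparisons beyond the threshold do not decide this. The transport maps of \cite{Sh,BFG} move every point, and the couplings of Dyson Brownian motions in \cite{BEYY,B} make gaps close but not equal. Determinantal processes with nested kernels can be coupled by inclusion \cite{L}, but that structure is special to $\beta=2$. We prove the following.

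\begin{thm}\label{main}
Fix $\beta>0$. Let $m\to\infty$, and assume that $\beta m/(2a_1)\to\gamma_0\in(0,1)$, $a_1=o(a_2)$ and $\liminf\sigma>0$. Put $\W=\WH(\mathcal L(2a\lambda),\mathcal L(\mu))$. Then
\begin{itemize}
\item[(i).] $\W\le m^{o(1)}\,\sigma\,(m/\sigma)^{(1-2/\beta)_+}$.
\item[(ii).] $\W\ge m^{-o(1)}\max\{\sigma,m^{1-2/\beta}\}$. If $\beta\ge4$, then also $\W\ge m^{-o(1)}\sigma(m/\sigma)^{1-2/\beta}$.
\end{itemize}
In particular, if $\sigma$ has a finite positive limit, then for every $\beta>0$
$$\W=m^{(1-2/\beta)_++o(1)}.$$
\end{thm}

Thus for $\beta\le2$ the parameter $\sigma$ of \cite{MS} is, up to $m^{o(1)}$, the number of points to be changed. For $\beta>2$ a power of $m$ is needed already at the threshold: for quaternion matrices it is $m^{1/2+o(1)}$. The bounds match in the whole range for $\beta=1,2,4$. They leave a gap when $2<\beta<4$ and $\sigma$ is an intermediate power of $m$. We do not treat $\gamma_0\in\{0,1\}$.

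The exponent has a simple explanation. Two configurations agree on an interval when their counting functions differ there by a constant integer. The two mean counting functions differ by a smooth function of size $\sigma$, which is rarely an integer. The fluctuations are log-correlated, with variance $1/(\pi^2\beta)$ per logarithmic scale. Reveal them from large scales to small ones, with opposite signs in the two ensembles, and stop wherever the difference reaches an integer. The difference is then a Brownian motion of speed $4/(\pi^2\beta)$, which avoids the integers for time $\log m$ with probability about $m^{-2/\beta}$.

We make this rigorous on a circle. A sequence $A\ge1$ is \emph{subpolynomial} if $A=n^{o(1)}$. We write $X\prec Y$ or $X=O_\prec(Y)$ if $|X|\le n^{o(1)}Y$. A quantity is \emph{negligible} if it is $O(n^{-D})$ for every $D$, and an event holds \emph{w.o.p.} (with overwhelming probability) if its complement has negligible probability. For the Jacobi and Laguerre ensembles, $m$ plays the role of $n$.

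Let $\T=\R/n\Z$, and for $y\in\T$ let $|y|$ be the distance to $0$. The circular ensemble $\nu_0$ has density proportional to $\prod_{i<j}|\sin(\pi(x_i-x_j)/n)|^\beta$ on $\T^n$. Put $\disc(x)=\sup_I|\#\{j:x_j\in I\}-|I||$, where $I$ runs over arcs.

\begin{prop}\label{key}
Fix $\beta>0$. Let $\nu=g\nu_0$ be a probability measure, with $g$ symmetric, continuous, and $C^1$ on $\{g>0\}$. Suppose that for some subpolynomial $A,A'$:
\begin{itemize}
\item[\bf H1.] $\disc\le A$ w.o.p. under $\nu$;
\item[\bf H2.] on $\{g>0,\ \disc\le A+1\}$, $|\partial_j\log g|\le A'/|x_j|$ whenever $|x_j|\ge A'$;
\item[\bf H3.] $\int_{\{\disc\le A+1\}}\sum_j|\partial_j\log g|\,d\nu\le A'$.
\end{itemize}
Then $\WH(\nu,\nu_0)\le n^{(1-2/\beta)_++o(1)}$.
\end{prop}

Part (i) follows by cutting the spectrum into blocks and comparing both conditional laws of a block with $\nu_0$. Part (ii) uses ratios of characteristic polynomials as test functions.

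\begin{rmk}\rm
Several ideas are borrowed. Conditioning on the points outside a block is as in \cite{EY}. Lemma \ref{homog} is a version of the homogenization of Dyson Brownian motion \cite{BEYY,B}. Lemma \ref{gauss} combines reflection, in the spirit of cluster swapping \cite{She}, with the two-valued sets of the Gaussian free field \cite{ASW,SSV}, adapted to a Neumann boundary as in \cite{IK,QW}. The lower bound combines the master equation of \cite{Jo,BFG} with a complex translation \cite{McS}. For even $\beta$, oscillations of relative size $m^{-2/\beta}$ in the mean density were computed in \cite{DF}.
\end{rmk}

The rest of the paper is arranged as follows.

\noindent\textbf{Section \ref{prelim}: Preliminaries.} Counting functions, Dyson Brownian motion, and a Gaussian coupling.

\noindent\textbf{Section \ref{secprop}: Proof of Proposition \ref{key}.}

\noindent\textbf{Section \ref{secthm}: Proof of Theorem \ref{main}.}

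\noindent\textbf{Section \ref{app}: Appendix.} Proofs of Lemmas \ref{homog} and \ref{gauss}.

\section{Preliminaries}\label{prelim}

Constants $c,C$ may depend on $\beta$, $\gamma_0$ and on fixed exponents such as $\alpha,\delta$.

\subsection{On the counting functions of the two ensembles}

Put $\gamma=\beta m/(2a_1)$ and $\varepsilon=a_1/a\asymp\sigma/m$, so that $\varepsilon\to0$. Let $\PP_0$ and $\PP_\varepsilon$ be the laws of the ordered points $\theta_1<\dots<\theta_m$ of $\mu/(2a_1)$ and of $2a\lambda/(2a_1)$. Then $\W=\WH(\PP_0,\PP_\varepsilon)$. For $\tau\in\{0,\varepsilon\}$, the density of $\PP_\tau$ on $\{q>0\}^m$ is proportional to
$$\prod_{i<j}(\theta_j-\theta_i)^\beta\prod_jq(\theta_j)^{\beta/2-1}e^{-\beta mV(\theta_j)/2},$$
where
$$q(\theta)=\theta(1-\tau\theta),\qquad q(\theta)V'(\theta)=\ell(\theta):=\frac{(1-2\tau\gamma)\theta-1+\gamma}{\gamma}.$$
Let $R(z)=\sqrt{z^2-2(1+\gamma-2\tau\gamma)z+(1-\gamma)^2}\sim z$, with zeros $0<e_-<e_+$, and set
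$$S_\pm=\frac{\ell\pm R/\gamma}{2q},\qquad \rho_\tau=\frac{|R|}{2\pi\gamma q}\,\one_{[e_-,e_+]}.$$
This is the Marchenko--Pastur or the Wachter density. It satisfies $\int\rho_\tau(\theta)(z-\theta)^{-1}d\theta=S_-(z)$, and on the support the principal value of this integral is $V'/2$.

\begin{lem}\label{rigid}
For some subpolynomial $A$, w.o.p. under $\PP_\tau$,
\begin{equation}\label{rig}
\sup_y\Big|\#\{j:\theta_j\le y\}-m\int_0^y\rho_\tau\Big|\le A\quad\text{and}\quad\theta_m\le C.
\end{equation}
\end{lem}

\begin{proof}
As the potential depends on $m$, we repeat the moment argument of \cite{BMP}. Let $z=y+i\eta$ with $e_-/2\le y\le2e_+$ and $1/m\le\eta\le1$. Put
$$S=\frac1m\sum_j\frac1{z-\theta_j},\qquad \Pi=q(S-S_-)(S-S_+)=qS^2-\ell S+\gamma^{-1}-\tau.$$
Integration by parts along the vector field $q(\theta)/(z-\theta)$ gives
$$\E[G\Pi]=-\frac{2-\beta}{\beta m^2}\E\Big[G\sum_j\frac{q(\theta_j)}{(z-\theta_j)^2}\Big]-\frac2{\beta m^2}\E\sum_j\frac{q(\theta_j)}{z-\theta_j}\partial_jG.$$
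Both $|\operatorname{Im}S|+\eta$ and $|2qS-\ell|$ are at most $C(|R|+|\Pi|^{1/2})$. With $G=\Pi^{p-1}\overline\Pi{}^{\,p}$ and $Y=(|R|+|\Pi|^{1/2})/(m\eta)$ we obtain
$$\E|\Pi|^{2p}\le C_p\,\E\big[Y|\Pi|^{2p-1}+Y^2|\Pi|^{2p-2}\big].$$
Hence $\|\Pi\|_{2p}\le C_p(|R|/(m\eta)+(m\eta)^{-2})$. Since $|S_+-S_-|\asymp|R|$, a union bound over a grid shows that w.o.p. $\min_\pm|S-S_\pm|\prec1/(m\eta)$ for all $z$.

The region where $m\eta|R|$ exceeds a large subpolynomial factor is connected, and the nearer root cannot change there. It is $S_-$, because $\operatorname{Im}S<0<c\le\operatorname{Im}S_+$ just above the middle of the support. Elsewhere $|S_+-S_-|\prec1/(m\eta)$. So $|S-S_-|\prec1/(m\eta)$ throughout.

The Helffer--Sj\"ostrand argument (see \cite{BK}) now gives the counting estimate for subintervals of $[2e_-/3,3e_+/2]$. This interval carries all the mass of $\rho_\tau$, so the first claim follows. The second holds because w.o.p. all entries of the bidiagonal models \cite{DE,ES} are bounded in our scaling.
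\end{proof}

\subsection{On Dyson Brownian motion on the circle}

Let $\Omega=\{x\in\R^n:x_1\le\dots\le x_n\le x_1+n\}$, with the convention $x_{j+n}=x_j+n$. A point of $\Omega$ represents a configuration on $\T$, and $\disc(x)=1+\operatorname{osc}_j(x_j-j)$. Put $\Omega_A=\{x\in\Omega:\max_j|x_j-j|\le A\}$. A configuration with $\disc\le A$ has a representative in $\Omega_A$.

We call $x$ \emph{rigid} if $x\in\Omega_A$ with $A$ subpolynomial. An estimate for rigid points is asserted for every such $A$, uniformly on $\Omega_A$.

With $K(y)=\frac\pi n\cot\frac{\pi y}n$, consider
\begin{equation}\label{dbm}
dx_j=\sqrt2\,dB_j+\beta\sum_{l\ne j}K(x_j-x_l)\,ds,\qquad1\le j\le n.
\end{equation}
For all $\beta>0$ and $x(0)\in\Omega$ there is a unique strong solution in $\Omega$ \cite{CL}. Its semigroup $P_s$ preserves the functions of the configuration, on which it is the symmetric semigroup of the form $\int|\nabla F|^2d\nu_0$ (see \cite{ASZ}).

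Let $x'$ be driven by the same $B$, with an extra drift $b$. Since $K$ decreases on $(0,n)$,
\begin{equation}\label{contr}
\|x'(s)-x(s)\|_p\le\|x'(0)-x(0)\|_p+\int_0^s\|b\|_p,\qquad p=1,\infty,
\end{equation}
and $x'\ge x$ persists coordinatewise if $b\ge0$.

\begin{lem}\label{stay}
W.o.p. $\disc\prec1$ under $\nu_0$. If $x(0)$ is rigid, then w.o.p. $x(s)$ is rigid for all $s\le n$.
\end{lem}

\begin{proof}
Represent the points in $(-n/2,n/2)$. The Morris integral \cite{F} gives
$$\int e^{\pm\frac{2\pi}n\sum x_j}d\nu_0=\prod_{j=0}^{n-1}\frac{\Gamma(1+\beta j/2)^2}{|\Gamma(1+\beta j/2+i)|^2}\le Cn^{2/\beta}.$$
The number of points in an arc, minus its length, is a difference of two rotated copies of $\frac1n\sum x_j$. A union bound over arcs with integer endpoints proves the first claim.

For the stationary solution the bound therefore holds at all multiples of $n^{-3}$ up to time $n$. It extends to the times in between, since smoothed counts of arcs have drift $O(n^2)$ and quadratic variation rate $O(n)$. Also $\frac1n\sum x_j(s)$ is a Brownian motion of variance $2s/n$. So the stationary solution stays rigid, and \eqref{contr} with $p=\infty$ gives the general case.
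\end{proof}

Let $\Lambda$ be the Fourier multiplier $\pi\beta|k|$ on $\Z_n$, where $k\in\frac{2\pi}n\Z\cap(-\pi,\pi]$, and let $p_s=e^{-s\Lambda}$. The kernel of $p_s$ is the periodization of the probability kernel $v(1-(-1)^je^{-\pi v})/(\pi(v^2+j^2))$, where $v=\pi\beta s$. For vectors write $(\nabla f)_j=f_{j+1}-f_j$. Then
\begin{equation}\label{kernel}
p_s(j)\le\frac{Cs}{(s+|j|)^2}\quad(1\le s\le n),\qquad
\|\nabla p_sf\|_1+\|\Lambda p_sf\|_1\le\frac{C\|f\|_1}{1+s}.
\end{equation}
Put $c_0=1/100$, and let $\mathbf e_i$ be the coordinate vectors. The next lemma is proved in the Appendix.

\begin{lem}\label{homog}
Fix $\delta>0$. Let $n^\delta\le t\le T\le\min\{t^{1+c_0},n\}$ and let $x(0)$ be rigid. Let $b$ be a deterministic positive measure on $[0,T-t]$ of mass $|b|\le1$. Assume that $b$ has a bounded density, or is an atom at $0$ with $x(0)+|b|\mathbf e_i\in\Omega$. Let $x'$ solve \eqref{dbm} with the extra term $\mathbf e_i\,b(ds)$. Then w.o.p., uniformly in $b$,
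$$\Big\|x'(T)-x(T)-\int p_{T-s}\mathbf e_i\,b(ds)\Big\|_1\le Ct^{-c_0}|b|.$$
\end{lem}

By \eqref{contr} and Rademacher's theorem, for almost every $x(0)$ the solution is a.s. differentiable in the initial point. By the Cameron--Martin theorem, it is also a.s. differentiable along any given finite-dimensional space of bounded deterministic drifts. Split a direction into coordinates and signs, and let $|b|\to0$ in Lemma \ref{homog}. For a direction $v$ of the initial point, and an $\R^n$-valued drift $b$ on $[0,T-t]$, this gives
\begin{align}
\big(\E\|\partial_vx(T)-p_Tv\|_1^2\big)^{1/2}&\le Ct^{-c_0}\|v\|_1,\label{dinit}\\
\Big(\E\Big\|\partial_bx(T)-\int p_{T-s}b_s\,ds\Big\|_1^2\Big)^{1/2}&\le Ct^{-c_0}\int\|b_s\|_1ds.\label{dnoise}
\end{align}

\begin{lem}\label{jump}
Let $x(0),x'(0)$ be rigid with $\dH(x(0),x'(0))\le1$, and let $s\le n$. The two solutions can be coupled with a point $x''\in\Omega$, rigid w.o.p., so that $\dH(x(s),x'')\le1$ and $\E\|x''-x'(s)\|_1\prec1+s$.
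\end{lem}

\begin{proof}
There are indices $p,p'$ and an increasing bijection $\iota:\Z\setminus(p+n\Z)\to\Z\setminus(p'+n\Z)$ with $x'_{\iota(j)}(0)=x_j(0)$. Note that $|\iota(j)-j|\prec1$. Drive $x_j$ and $x'_{\iota(j)}$ by the same Brownian motion, and likewise $x_p$ and $x'_{p'}$. Stop when a solution leaves $\Omega_A$, with $A$ given by Lemma \ref{stay}. On the negligible event that this happens by time $s$, take $x''=x(s)$.

The interactions among matched points contract the $\ell^1$ distance. Hence, summing over one period,
\begin{equation}\label{force}
\sum_{j\ne p}|x_j(s)-x'_{\iota(j)}(s)|\le\beta\int_0^s\Big(\sum_{j\ne p}|K(x_j-x_p)|+\sum_{j\ne p'}|K(x'_j-x'_{p'})|\Big).
\end{equation}
By rigidity, the first sum on the right is $\prec1+(x_{p+1}-x_p)^{-1}+(x_p-x_{p-1})^{-1}$.

Take a smooth $0\le\phi\le1$ with $|\phi'|\le1$, equal to $1$ within $2A$ of $p$ and to $0$ beyond $4A$. Apply It\^o's formula to $\sum_{p<j\le p+n/2}\int_{-\infty}^{x_j}\phi$, whose oscillation on $\Omega_A$ is $\prec1$. After symmetrization, the pairs inside the range of summation contribute $O_\prec(1)$ to the drift, and so does the second order term. Every other pair contributes $\beta\phi(x_j)K(x_j-x_l)\ge-C\phi(x_j)/n$, and one of these terms is $\beta K(x_{p+1}-x_p)$. Thus $\E\int_0^s(x_{p+1}-x_p)^{-1}\prec1+s$ for the stopped process. The other three gaps are treated alike, so \eqref{force} has expectation $\prec1+s$.

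In $x'(s)$, replace each $x'_{\iota(j)}(s)$ by $x_j(s)$, and sort the periodic sequence to get $x''$. Sorting increases neither the $\ell^1$ nor the $\ell^\infty$ distance to $x'(s)$.
\end{proof}

\subsection{On a coupling of log-correlated fields}

For $0<\alpha<1$, let $\mathfrak h$ be the centered Gaussian field on $(0,1)$ with covariance
\begin{equation}\label{cov}
\Sigma_*(y,y')=\frac\alpha{2\pi^2}\log\coth\frac{|\xi_*(y)-\xi_*(y')|}4,\qquad\xi_*(y)=\log\frac y{1-y}.
\end{equation}
This is the Green function of $\frac{2\pi}\alpha\sqrt{-d^2/dy^2}$ with zero exterior data. So the squared Cameron--Martin norm is $\alpha^{-1}\int|k||\hat f(k)|^2dk$, for $f$ supported in $[0,1]$. The following lemma is also proved in the Appendix.

\begin{lem}\label{gauss}
For each $u\in(0,1)$ there are two copies $\mathfrak h,\mathfrak h'$ of the field such that $D=\mathfrak h'+u-\mathfrak h$ is a function with values in $\{0,1\}$. For almost all $y,y'$ we have $\E D(y)=u$ and
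$$\PP(D(y)\ne D(y'))\le Cu\min\{1,|\xi_*(y)-\xi_*(y')|^\alpha\}.$$
\end{lem}

\section{Proof of Proposition \ref{key}}\label{secprop}

Fix $0<\alpha<\min\{1,2/\beta\}$. It suffices to show that $\WH(\nu,\nu_0)\prec n^{1-\alpha}$.

\subsection{Passing from one scale to the next}

For $v\in\R^n$ define
$$N_t(v)=\min_{k\in\Z^n}\big\{\|v-k\|_1+t\|\nabla k\|_1+t^{-c_0}\|k\|_1\big\}.$$
This function is even, subadditive and at most $\|v\|_1$. It makes integer displacements with few jumps cheap.

\begin{lem}\label{step}
Fix $\delta>0$. Let $t\ge n^\delta$ and $2t\le T\le\min\{t^{1+c_0},n\}$. Suppose that $|\Phi(x)-\Phi(x')|\le N_t(x-x')$ on $\R^n$. Then for rigid $x,x'$,
$$|P_T\Phi(x)-P_T\Phi(x')|\prec(t/T)^\alpha\|x-x'\|_1.$$
\end{lem}

\begin{proof}
After mollifying, we may take $\Phi\in C^1$. Fix a rigid $x(0)$ at which \eqref{dinit} holds, and let $w_j=\E\,\partial_j\Phi(x(T))$, so that $\|w\|_\infty\le1$. Then
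$$\partial_iP_T\Phi(x(0))=\ip w{p_T\mathbf e_i}+O(t^{-c_0}),\qquad t^{-c_0}\le(t/T)^\alpha.$$
We claim that for a small constant $c_1$ and all arcs $I\subset\Z_n$ with $|I|\le c_1T$,
\begin{equation}\label{claim}
|\ip w{p_t\one_I}|\prec T(t/T)^\alpha.
\end{equation}
This is enough. Cut $\Z_n$ into arcs with lengths in $[c_1T/3,c_1T]$, and decompose $p_{T-t}\mathbf e_i$ into level sets on each arc. By \eqref{kernel} we get $p_{T-t}\mathbf e_i=\sum c_I\one_I$ with $\sum|c_I|\le C/T$. So $\partial_iP_T\Phi\prec(t/T)^\alpha$ almost everywhere on the convex set $\Omega_A$.

The claim is trivial if $L=|I|\le t$. Assume $L>t$, and identify $I$ with $\{1,\dots,L\}$.

\emph{Extracting a field from the noise.} Let $h\in\R^I$ consist of the averages of $\mathfrak h$ over $L$ equal subintervals of $(0,1)$, extended by zero outside $I$. Let $\mathsf C$ be its covariance and $\|f\|_*^2=\ip f{\mathsf C^{-1}f}$. By scaling, $\|f\|_*^2$ is the minimum of $\alpha^{-1}\int|k||\hat\varphi|^2$ over the functions $\varphi$ supported in $[0,L]$ with $\int_{j-1}^j\varphi=f_j$. Consequently
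$$\|\one_I\|_*^2\le C\log n,\qquad\|f\|_2^2\le CL\|f\|_*^2,\qquad\ip f{\Lambda f}\le\Big(\frac{\alpha\beta}2+Cc_1\Big)\|f\|_*^2.$$
The last bound uses $|\hat f(k)|^2\le\sum_{l\in\Z}|\hat\varphi(k+2\pi l)|^2$, and the fact that periodizing $\Lambda$ changes the form by $O(\|f\|_1^2/n^2)$.

With $T'=T-t$, define the drift
$$b^f_s=2\Lambda p_{T'-s}f+\frac1{T'}p_{T'+s}f\quad(0\le s\le T'),\qquad b_s^f=0\quad(s>T').$$
Then $\int p_{T-s}b^f_sds=p_tf$ and $\int\|b^f_s\|_1ds\le C\log n\,\|f\|_1$. Since $\alpha\beta<2$, for small $c_1$ we also have
$$\Big(\frac12\int\|b^f_s\|_2^2ds\Big)^{1/2}\le\ip f{\Lambda f}^{1/2}+\frac{\|f\|_2}{\sqrt{2T'}}\le\|f\|_*.$$
So the covariance of $\int_0^\cdot b^h$ is dominated by that of $\sqrt2B$. We may therefore write $\sqrt2B=B^\perp+\int_0^\cdot b^h$, with $B^\perp$ independent of $h$.

\emph{Linearization.} Given $B^\perp$, the solution $x(T)=X(h)$ is a Lipschitz function of $h$. By \eqref{dnoise}, for each $f$,
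\begin{equation}\label{lin}
\big(\E\|\partial_fX(h)-p_tf\|_1^2\big)^{1/2}\prec t^{-c_0}\|f\|_1.
\end{equation}
Pisier's inequality \cite{P} states that $\E\|\Psi(h)-\E\Psi(h)\|^2\le\frac{\pi^2}4\E\|\partial_{\tilde h}\Psi(h)\|^2$ for Lipschitz $\Psi$ and any norm, where $\tilde h$ is an independent copy of $h$. Apply it, given $B^\perp$, to $X(h)-p_th$. As $\E\|h\|_1^2\prec L^2$, the vector $Z=\E[X(h)\mid B^\perp]$ satisfies
$$\big(\E\|X(h)-Z-p_th\|_1^2\big)^{1/2}\prec t^{-c_0}L.$$
Let $\zeta=\ip h{\mathsf C^{-1}\one_I}$, so that $\E\zeta^2\prec1$. By \eqref{lin}, Gaussian integration by parts, and the last display,
\begin{align*}
\ip w{p_t\one_I}&=\E[\zeta\,\Phi(X(h))]+O_\prec(t^{-c_0}L)\\
&=\E[\zeta\,\Phi(Z+p_th)]+O_\prec(t^{-c_0}L).
\end{align*}
The last expectation is the derivative of $\E\Phi(Z+p_t(h+u\one_I))$ at $u=0$.

\emph{Coupling.} Use the coupling of Lemma \ref{gauss}, independently of $Z$, and let $\bar D\in\R^I$ be the vector of averages of $D$. The derivative is at most $\limsup_{u\to0}u^{-1}\E N_t(p_t\bar D)$ in absolute value.

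Cut $I$ into $M\asymp L/t$ blocks of length $\asymp t$. On each block, let $k$ be the value of $D$ at a uniformly chosen point of the corresponding part of $(0,1)$. Let $k=0$ outside $I$. The values of $D$ at two points in block $l$ or its neighbors differ with probability at most $Cu\min\{l,M+1-l\}^{-\alpha}$. Hence
$$\E\|\bar D-k\|_1+t\,\E\|\nabla k\|_1\le CutM^{1-\alpha},\qquad\E\|k\|_1=uL.$$
By \eqref{kernel}, $\|p_t\bar D-k\|_1\le\|\bar D-k\|_1+Ct\log n\,\|\nabla k\|_1$. So $u^{-1}\E N_t(p_t\bar D)\prec t^\alpha L^{1-\alpha}+t^{-c_0}L$, and \eqref{claim} follows.
\end{proof}

\subsection{Decay at all scales}

On configurations in $\T$ consider the metric
$$d_1(x,x')=\min_\pi\sum_j\min\{1,|x_j-x'_{\pi(j)}|\},$$
where $\pi$ runs over permutations. It is at most $\dH(x,x')$ and at most $\|x-x'\|_1$.

\begin{lem}\label{decay}
Uniformly over $F$ that are $1$-Lipschitz for $d_1$, rigid $x,x'$, and $0\le s\le n$,
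$$|P_sF(x)-P_sF(x')|\prec(1+s)^{-\alpha}\|x-x'\|_1.$$
\end{lem}

\begin{proof}
We may assume $|F|\le n$. By \eqref{contr}, $P_sF$ is $1$-Lipschitz for $\ell^1$ on all of $\Omega$. So the exceptional events of Lemma \ref{stay} contribute negligibly below.

Fix $\delta>0$ and let $\omega(s)=n^\delta(1+s)^{-\alpha}$. It suffices to prove the bound with $\omega(s)$ in place of $(1+s)^{-\alpha}$. This is clear for $s\le n^\delta$. Suppose it holds for $s\le t$, where $t=n^{\delta(1+c_0)^l}<n$. We extend it to $s\le\min\{t^{1+c_0},n\}$, and finitely many such steps finish the proof. The range $s\le4t$ follows from \eqref{contr}. Put $\Phi=P_{2t}F$. We show that for rigid $x,x'$,
\begin{align}
|\Phi(x)-\Phi(x')|&\prec t\,\omega(t)\qquad\text{if }\dH(x,x')\le1,\label{pa}\\
|\Phi(x)-\Phi(x')|&\prec\omega(t)\big(\|p_t(x-x')\|_1+t^{-c_0}\|x-x'\|_1\big),\label{pb}\\
|\Phi(x)-\Phi(x')|&\prec\omega(t)N_t(x-x').\label{pc}
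\end{align}

Suppose that changing one point of a rigid configuration changes $P_sF$ by $O_\prec(J)$. For $s<s'\le2t$, Lemma \ref{jump} shows that it changes $P_{s'}F$ by $O_\prec(J+(1+s')\omega(s))$. Start with $J=1$ at time $0$, and pass through the times $n^\epsilon,n^{2\epsilon},\dots,2t$. As $(1+s)\omega(s)$ increases, we get \eqref{pa} with an extra factor $n^\epsilon$. Since $\epsilon>0$ is arbitrary, \eqref{pa} holds.

For \eqref{pb}, write $\Phi=P_t(P_tF)$. Apply the induction hypothesis to $P_tF$, use \eqref{dinit} with $T=t$, and integrate along the segment from $x$ to $x'$.

For \eqref{pc}, we realize integer displacements by relabeling. Given $E\subset\Z_n$, put $x^E_j=x_{j+1}$ for $j\in E$ and $x^E_j=x_j$ otherwise. Then $x^E\in\Omega$. Each proper arc of $E$ changes one point of the configuration, and $E=\Z_n$ changes none. So \eqref{pa} gives
$$|\Phi(x^E)-\Phi(x)|\prec t\,\omega(t)\|\nabla\one_E\|_1.$$
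With $y_j=x_j-j$ we have
$$x^E-x-\one_E=\one_E\nabla y=\nabla(\one_Ey)-y_{\cdot+1}\nabla\one_E.$$
This vector has $\ell^1$ norm $\prec|E|$. By \eqref{kernel}, its image under $p_t$ has norm $\prec|E|/t+\|\nabla\one_E\|_1$.

Now let $x,x'\in\Omega_A$ with $A$ an integer, and let $k$ attain $N_t(x'-x)$. By truncation we may assume $\|k\|_\infty\le2A$. Apply the operation successively to the sets $\{k\ge l\}$, and its mirror image to the sets $\{k\le-l\}$, for $1\le l\le2A$. We reach $x''=x+k+z\in\Omega_{5A}$, where
\begin{gather*}
|\Phi(x'')-\Phi(x)|\prec t\,\omega(t)\|\nabla k\|_1,\\
\|p_tz\|_1+t^{-c_0}\|z\|_1\prec\|\nabla k\|_1+t^{-c_0}\|k\|_1.
\end{gather*}
Applying \eqref{pb} to $x'$ and $x''$ proves \eqref{pc}.

Finally, restrict $\Phi$ to a set $\Omega_{A_1}$ in which the solutions stay w.o.p. Extend it to $\R^n$ with the same Lipschitz constant for the metric $N_t$. The resulting change in $P_T\Phi$ has a negligible Lipschitz constant on the set of initial points. By Lemma \ref{step}, $P_{T+2t}F$ has Lipschitz constant $\prec\omega(t)(t/T)^\alpha\asymp\omega(T+2t)$ on rigid points, for $2t\le T\le\min\{t^{1+c_0},n\}$.
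\end{proof}

\subsection{From close points to equal points}

Let $W_1$ be the Wasserstein distance for $d_1$. We first show that
\begin{equation}\label{w1}
W_1(\nu,\nu_0)\prec n^{1-\alpha}.
\end{equation}
Take $F$ as in Lemma \ref{decay} with $|F|\le n$, and put $\chi=\min\{1,(A+1-\disc)_+\}$. Approximating $g$ by the Lipschitz functions $(g-\epsilon)_+$, we have
$$\int\chi g\,(F-P_nF)\,d\nu_0=\int_0^n\!\!\int\sum_j\partial_j(\chi g)\,\partial_jP_sF\,d\nu_0\,ds\prec n^{1-\alpha},$$
by {\bf H3} and Lemma \ref{decay}. The same lemma shows that $P_nF$ oscillates by $O_\prec(n^{1-\alpha})$ on rigid points. Both measures are rigid w.o.p., and $\int P_nF\,d\nu_0=\int F\,d\nu_0$. Kantorovich duality gives \eqref{w1}.

It remains to prove $\WH(\nu,\nu_0)\prec1+W_1(\nu,\nu_0)$. We use Dobrushin's comparison theorem \cite{D} in the following form. Consider two laws on a finite product space. Suppose that for the first, changing site $j$ changes the conditional probability of any event at site $i$ by at most $c_{ij}=c_{ji}$, where $\sum_jc_{ij}\le1/2$. Suppose that the two conditional probabilities of any event at site $i$, given the same other sites, differ by at most $b_i$. Then some coupling has at most $2\sum b_i$ disagreeing sites on average.

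Choose a subpolynomial $A_1\ge A$, with $A_1\to\infty$, that bounds $\disc$ w.o.p. under both laws. Divide $\T$ into cells of length $\eta=1/\lceil A_1^3\rceil$, with an independent uniform offset. Take an optimal coupling for $d_1$, and let $\Delta$ be the $\ell^1$ distance between the two vectors of cell counts. Then $\E\Delta\le2W_1(\nu,\nu_0)/\eta$. Keep the offset and the counts, and resample both configurations from their conditional laws, coupled as follows. We may assume that the counts come from configurations with $\disc\le A$ and $\disc\le A_1$ respectively. Then {\bf H2} applies to every configuration in $\{g>0\}$ with the first vector of counts.

Consider the cells occupied in either configuration, and join two of them if their distance is less than $\sqrt\eta$. A unit arc holds $O(A_1)$ points and $A_1\sqrt\eta\to0$. So each resulting cluster holds $O(A_1)$ points and has diameter $o(1)$. Call a cluster bad if the counts differ on it, or if it lies within $A'$ of the origin. The bad clusters hold $O_\prec(1+\Delta)$ points. Sample these points in both systems and condition on them.

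The remaining clusters $Q$ are the sites. The pair interaction has derivatives $O(1/|y|)$ and $O(1/|y|^2)$, and each point moves only within its cell. For $\nu_0$ we can thus take
$$c_{QQ'}=\frac{CA_1^2\eta^2}{\operatorname{dist}(Q,Q')^2},\qquad\sum_{Q'}c_{QQ'}\le CA_1^2\eta\le\frac12.$$
By {\bf H2} we can take
$$b_Q=CA_1\eta\Big(\frac{A'}{\operatorname{dist}(Q,0)}+\sum_y\frac1{\operatorname{dist}(Q,y)}\Big),$$
where $y$ runs over the points of both systems in bad clusters. Clusters are $\sqrt\eta$-separated, so $\sum b_Q\prec1+\Delta$. Dobrushin's coupling therefore has conditional expected Hamming distance $\prec1+\Delta$. Together with \eqref{w1}, this proves Proposition \ref{key}. \hfill$\square$

\section{Proof of Theorem \ref{main}}\label{secthm}

\subsection{Proof of (i) of Theorem \ref{main}}

Fix $0<\alpha<\min\{1,2/\beta\}$ and a small $\delta>0$. As $m\varepsilon^\alpha\asymp\sigma(m/\sigma)^{1-\alpha}$, it suffices to prove $\W\prec m^{1+2\delta}\varepsilon^\alpha$. This is trivial unless $\varepsilon\le m^{-2\delta}$, which we assume. Let $A\to\infty$ be an integer sequence as in Lemma \ref{rigid}.

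\subsubsection{The blocks}
Let $\kappa(\theta)$ be the distance from $\theta$ to the complement of the support of $\rho_0$, and let $\kappa_0=m^\delta\max\{m^{-2/3},\varepsilon\}$. On $\{\kappa\ge\kappa_0\}$ the explicit formulas give
\begin{gather*}
\rho_0\asymp\sqrt\kappa,\qquad|(\log\rho_0)^{(k)}|\le C_k\kappa^{-k}\quad(k\ge1),\\
|\rho_\varepsilon/\rho_0-1|+\kappa\,|(\rho_\varepsilon/\rho_0)'|\le C\varepsilon/\kappa.
\end{gather*}
The rest of the line has $m\rho_0$-mass at most $Cm\kappa_0^{3/2}\le Cm^{2\delta}\sigma$. Cut $\{\kappa\ge\kappa_0\}$ into intervals $I$ on which $\kappa$ varies by a factor of at most $2$ and
$$n_I:=m\int_I\rho_0\asymp\min\{m\kappa^{3/2},\kappa/\varepsilon\}\ge m^\delta.$$
Then $m\int_I\rho_\varepsilon=n_I+O(1)$, and
\begin{equation}\label{sum}
\sum_In_I^{1-\alpha}\le Cm\int\rho_0\big[(m\kappa^{3/2})^{-\alpha}+(\varepsilon/\kappa)^\alpha\big]\le Cm\varepsilon^\alpha.
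\end{equation}

Given $I$, put $n=\lfloor n_I\rfloor-10A$ and $p=\lceil m\int_0^{\inf I}\rho_\tau\rceil+4A$. The block of $I$ under $\PP_\tau$ consists of $\theta_{p+1},\dots,\theta_{p+n}$. On the event \eqref{rig}, the block and its two neighbors lie in $I$. Let $\varphi:I\to[1,n-1]$ be the increasing bijection with $\varphi'$ proportional to $\rho_0$. The number $n$ and the map $\varphi$ are the same for both ensembles.

Freeze the points outside the block, and let $\nu=g\nu_0$ be the symmetrized conditional law of the points $x_j=\varphi(\theta_{p+j})$, viewed in $\T$. By Markov's inequality, w.o.p. the frozen points are such that \eqref{rig} holds w.o.p. conditionally. In that case $x_j\in[2,n-2]$, and {\bf H1} holds with $A_1=CA$ in place of $A$.

\subsubsection{Verification of {\bf H2} and {\bf H3}}
Work on $\{g>0,\ \disc\le A_1+2\}$. The map $\psi=\varphi^{-1}$ satisfies $\psi'\asymp|I|/n$ and $|\psi^{(k)}|\le C_kn^{1-k}\psi'$. So the smooth kernel
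$$\Gamma(y,y')=\frac{\psi'(y)}{\psi(y)-\psi(y')}-K(y-y')$$
has supremum and total variation in $y'\in[1,n-1]$ at most $C/|y|$, where $|y|=\min\{y,n-y\}$. Writing $V'/2$ as a principal value, we find
\begin{align*}
\frac1\beta\partial_j\log g={}&\sum_{l\ne j}\Gamma(x_j,x_l)+\sum_{\theta_i\text{ frozen}}\frac{\psi'(x_j)}{\psi(x_j)-\theta_i}\\
&-\text{p.v.}\!\int\frac{\psi'(x_j)\,m\rho_\tau(\theta)}{\psi(x_j)-\theta}\,d\theta+O(1/n).
\end{align*}
The image of $m\rho_\tau\one_I$ under $\varphi$ has density $\tilde\rho=1+O(A/n)$, with $\tilde\rho'=O(n^{-2})$. The part of the integral over $I$ equals
$$\int\Gamma(x_j,y)\tilde\rho(y)\,dy+\text{p.v.}\!\int K(x_j-y)\tilde\rho(y)\,dy.$$
By summation by parts, the first term cancels $\sum_l\Gamma(x_j,x_l)$ up to $O_\prec(1/|x_j|)$. The second term is $O_\prec(1/|x_j|)$, because $K$ has principal value zero on $\T$. By \eqref{rig} and summation by parts again, the integral over $I^c$ cancels the frozen points outside $I$, with the same error.

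There remain the $O(A)$ frozen points in $I$. Their images $y_i\in[1,n-1]$ satisfy $|y_i|\le CA$, and
\begin{equation}\label{score}
\partial_j\log g=\beta\sum_i\frac1{x_j-y_i}+O_\prec\Big(\frac1{|x_j|}\Big).
\end{equation}
This gives {\bf H2} for a subpolynomial $A'$. It also bounds the terms of {\bf H3} with $|x_j|\ge A'$.

Let $\phi\ge0$ be smooth on $[0,n]$, equal to $1$ on $[0,A']$ and to $0$ beyond $2A'$, with $|\phi|,|\phi'|\le1$. Let $\chi=\min\{1,(A_1+2-\disc)_+\}$. Integrate by parts under $\nu$ along $\chi\sum_j\phi(x_j)\partial_j$. The density of $\nu_0$ contributes $\beta\sum_{j<l}(\phi(x_j)-\phi(x_l))K(x_j-x_l)$, which is $\prec1$ since all points lie in $[2,n-2]$. Hence
$$\int\chi\sum_j\phi(x_j)\,\partial_j\log g\,d\nu\prec1.$$
The sum has $O_\prec(1)$ nonzero terms. By \eqref{score} their negative parts are $\prec1$, so their absolute values have integrals $\prec1$. The right end is symmetric. This proves {\bf H3}, after enlarging $A'$.

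\subsubsection{The coupling}
Start with independent samples of $\PP_0$ and $\PP_\varepsilon$, and visit the intervals $I$ in turn. At each visit, resample the two blocks by an optimal Hamming coupling of their conditional laws given the current other points. This preserves both marginals, and later visits do not alter these blocks.

By Proposition \ref{key} and the triangle inequality through $\nu_0$, the visit to $I$ leaves $O_\prec(n_I^{1-\alpha})$ unshared points on average. Exceptional frozen configurations contribute negligibly. At most $Cm^{2\delta}\sigma+\sum_ICA$ labels belong to no block. Now \eqref{sum} gives $\W\prec m^{1+2\delta}\varepsilon^\alpha$. \hfill$\square$

\subsection{Proof of (ii) of Theorem \ref{main}}

At $\tau=0$ and $\theta=1+\gamma$ we have $\partial_\tau\log\rho_\tau=\theta/2$. So there is a fixed compact interval $J$ in the bulk such that $\rho_\varepsilon-\rho_0\asymp\varepsilon$ on a neighborhood of $J$. Fix $\delta\in(0,1)$, let $\eta=m^{\delta-1}$, and define
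$$\Theta(y)=\prod_{j=1}^m\frac{\theta_j-y-i\eta}{\theta_j-y+i\eta},\qquad y\in J.$$

\subsubsection{Moments of $\Theta$}

\begin{lem}\label{mom}
There are real functions $\omega_\tau$ on $J$ such that, for fixed $l$ and signs $s_1,\dots,s_l$, uniformly in $y_1,\dots,y_l\in J$,
$$\E_\tau\prod_k\big(e^{-i\omega_\tau(y_k)}\Theta(y_k)\big)^{s_k}=(1+o(1))M,$$
where $M>0$ and
$$M\asymp\eta^{2l/\beta}\prod_{k<k'}(|y_k-y_{k'}|+\eta)^{4s_ks_{k'}/\beta}.$$
Moreover $\omega_0-\omega_\varepsilon=\omega+o(1)$ uniformly, for a function $\omega$ with $\omega'\asymp\sigma$.
\end{lem}

\begin{proof}
Write $\rho=\rho_\tau$ and $z_k=y_k+i\eta$. The product $\prod\Theta(y_k)^{s_k}$ equals $\exp\sum_jf(\theta_j)$, where $f(\theta)=2i\sum s_k\arg(\theta-z_k)$. Put
$$\Delta\psi(\theta,\theta')=\frac{\psi(\theta)-\psi(\theta')}{\theta-\theta'},\qquad\Xi\psi=\int\Delta\psi(\cdot,\theta')\rho(\theta')\,d\theta'-\frac12V'\psi.$$
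A direct computation shows that $\Xi$ maps $q(\theta)/(w-\theta)$ to $\frac1{2\gamma}(1-\frac{R(w)}{w-\theta})$. Define
$$\phi_z(\theta)=\int_z^\infty\frac{2\gamma\,dw}{R(w)(w-\theta)},\qquad\phi=-\frac1\beta\sum_ks_k(\phi_{z_k}-\phi_{\bar z_k}),\qquad\psi=q\phi,$$
where the path runs vertically away from the real axis. Then $f+\beta\,\Xi\psi$ is constant. With $d(\theta)=\min_k|\theta-z_k|$, on $[0,C+1]$ we have, for fixed $p,p'\ge0$,
\begin{equation}\label{der}
|f^{(p)}|+|\phi^{(p)}|\prec d^{-p},\qquad|\partial_1^p\partial_2^{p'}\Delta\psi|\prec\frac{d(\theta)^{-p}d(\theta')^{-p'}}{d(\theta)+d(\theta')}.
\end{equation}

For $0\le u\le1$ let $T_u(\theta)=\theta+u\psi(\theta)/m$. Continue the product of $\exp\sum f(\theta_j)$ and the density of $\PP_\tau$ analytically to the points $T_u(\theta_j)$, and multiply by $\prod T_u'(\theta_j)$. Call the result $\mathcal I_u$. It satisfies
\begin{equation}\label{div}
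\partial_u\mathcal I_u=\sum_j\partial_j\Big(\frac{\psi(\theta_j)}{mT_u'(\theta_j)}\,\mathcal I_u\Big).
\end{equation}
The logarithm of its ratio to the density of $\PP_\tau$ is
\begin{multline*}
\mathcal E_u=\frac\beta2\sum_{j,j'}\log\Big(1+\frac um\Delta\psi(\theta_j,\theta_{j'})\Big)\\
+\sum_j\Big[f\circ T_u-\frac{\beta m}2(V\circ T_u-V)+\Big(1-\frac\beta2\Big)\log\frac{q\,T_u'}{q\circ T_u}\Big](\theta_j).
\end{multline*}

Let $\chi$ be a cutoff equal to $1$ on the event \eqref{rig}, supported where \eqref{rig} holds with $A+1$ and $C+1$, and with Lipschitz constant $O(m)$. On its support write $\sum\delta_{\theta_j}=m\rho+\mathfrak m$ and expand in $1/m$. Integrals against $\mathfrak m$ are bounded by summation by parts. By \eqref{der}, every term dropped below is $\prec1/m$ times one of
$$\int d^{-2},\qquad\iint\frac1{d(\theta)d(\theta')(d(\theta)+d(\theta'))},$$
and both integrals are $\prec1/\eta$. The point $0$ causes no difficulty, since the functions $q^pV^{(p)}$, $p\ge1$, are smooth there.

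The equilibrium relation gives $\iint\Delta\psi\,\rho\rho=\int V'\psi\rho$. Applied to $\psi\psi'$, it also gives
$$\iint(\Delta\psi)^2\rho\rho+\int V''\psi^2\rho=-2\int\psi\,(\Xi\psi)'\rho=\frac2\beta\int f'\psi\rho.$$
Therefore
\begin{multline*}
\mathcal E_u=m\int f\rho+(1-u)\int f\,d\mathfrak m+u\Big(1-\frac\beta2\Big)\int q\phi'\rho\\
+\Big(u-\frac{u^2}2\Big)\int f'\psi\rho+O_\prec(m^{-\delta}).
\end{multline*}
The first three terms are imaginary. To evaluate the fourth, use
$$\int\frac{q\rho\,d\theta}{w-\theta}=\frac{w-\frac12(e_++e_-)-R(w)}{2\gamma},$$
and substitute $z=\frac{e_++e_-}2+\frac{e_+-e_-}4(\zeta+\zeta^{-1})$ with $|\zeta|<1$. This gives $\int\phi_zq\rho\,(z'-\theta)^{-1}d\theta=-2\log(1-\zeta\zeta')$, and so
$$\log M:=\frac12\int f'\psi\rho=\frac2\beta\sum_{k,k'}s_ks_{k'}\log\frac{|1-\zeta_k\bar\zeta_{k'}|}{|1-\zeta_k\zeta_{k'}|}.$$
Here $|1-\zeta_k\zeta_{k'}|\asymp1$ and $|1-\zeta_k\bar\zeta_{k'}|\asymp|y_k-y_{k'}|+\eta$, so $M$ has the stated order.

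In particular $|e^{\mathcal E_u}|\le m^C$ on the support of $\chi$. Multiply \eqref{div} by $\chi$ and integrate by parts. There are no boundary terms, because $\mathcal I_u$ vanishes at collisions and $\psi(\theta_1)\mathcal I_u$ vanishes at $\theta_1=0$. Since $\nabla\chi=0$ w.o.p., the difference $\int\chi\mathcal I_1-\int\chi\mathcal I_0$ is negligible. This proves the moment formula, with $i\omega_\tau(y)=m\int f\rho+(1-\frac\beta2)\int q\phi'\rho$ computed for $l=1$, $s_1=1$, $y_1=y$.

Finally, $\int q\phi_z'\rho=\int_z^\infty(R'-1)R^{-1}dw$ changes by $O(\varepsilon)$ between the two ensembles. So we may take $\omega(y)=2m\int\arg(\theta-z)(\rho_0-\rho_\varepsilon)\,d\theta$, where $z=y+i\eta$. Since $\|\rho_\varepsilon-\rho_0\|_{L^1}\le C\varepsilon$,
$$\omega'(y)=2m\int\frac\eta{|\theta-z|^2}(\rho_\varepsilon-\rho_0)\,d\theta\asymp m\varepsilon\asymp\sigma.\qedhere$$
\end{proof}

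\subsubsection{The bound for all $\beta$}
Take an optimal coupling of $\PP_0$ and $\PP_\varepsilon$, and call the two products $\Theta$ and $\Theta'$. Each factor has modulus $1$ and differs from $1$ by $2\eta/|\theta_j-y+i\eta|$. Shared points give equal factors. Hence
\begin{equation}\label{lip}
\E\int_J|\Theta-\Theta'|\,dy\le C\eta\log m\cdot\W.
\end{equation}
Since $\omega'\asymp\sigma\ge c$, we have $|\sin\omega|\ge c$ on a subset of $J$ of measure at least $c$. On this subset, Lemma \ref{mom} with $l=1$ gives $|\E\Theta-\E\Theta'|\ge c\eta^{2/\beta}$. Thus $\W\ge c\eta^{2/\beta-1}/\log m$.

Letting $\delta\to0$ gives $\W\ge m^{1-2/\beta-o(1)}$, and letting $\delta\to1$ gives $\W\ge m^{-o(1)}$. Counting the points in $J$ with Lemma \ref{rigid} gives $\W\ge c\sigma-CA$. The last two bounds imply $\W\ge m^{-o(1)}\sigma$.

\subsubsection{The bound for $\beta\ge4$}
Let $\delta$ be small. We may assume $m^\delta\le\sigma\le m^{1-2\delta}$, since otherwise the previous bounds give the claim up to a factor $m^{2\delta}$. Then $J$ contains $\asymp\sigma$ disjoint pairs of intervals
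$$I=\{|\omega-2\pi k|\le1/2\},\qquad\tilde I=\{|\omega-2\pi k-\pi|\le1/2\},\qquad k\in\Z.$$
Their lengths, and the distance within each pair, are $\asymp1/\sigma$. Put
$$Y_I=\sigma(\sigma\eta)^{-2/\beta}\int_Ie^{-i\omega_0}\Theta\,dy,$$
and define $Y_I'$ by the same formula with $\Theta'$. Lemma \ref{mom} with $l=2$ gives
\begin{equation}\label{two}
\operatorname{Re}\E\,Y_I\overline{Y_{\tilde I}}\ge c,\qquad\operatorname{Re}\E\,Y'_I\overline{Y'_{\tilde I}}\le0.
\end{equation}
The numbers $r_{kk'}=|y_k-y_{k'}|+\eta$ satisfy $r_{12}r_{34}\le C(r_{13}r_{24}+r_{14}r_{23})$. For the signs $(+,+,-,-)$ it follows that
$$M\le C\eta^{8/\beta}\big[(r_{13}r_{24})^{-4/\beta}+(r_{14}r_{23})^{-4/\beta}\big].$$
As $4/\beta\le1$, integration shows that the four variables in \eqref{two} have fourth moments $\prec1$. By \eqref{two}, the Cauchy--Schwarz inequality and $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$,
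$$\E|Y_I-Y'_I|+\E|Y_{\tilde I}-Y'_{\tilde I}|\ge m^{-o(1)}.$$
Sum over the pairs. The left side of \eqref{lip} is then at least $m^{-o(1)}(\sigma\eta)^{2/\beta}$, so $\W\ge m^{-o(1)}\sigma^{2/\beta}\eta^{2/\beta-1}$. Letting $\delta\to0$ completes the proof. \hfill$\square$

\section{Appendix}\label{app}

\begin{proof}[\bf Proof of Lemma \ref{homog}]
Put $u=x'-x$ and $\bar u(s)=\int_{[0,s]}p_{s-s'}\mathbf e_i\,b(ds')$. Both are nonnegative and have the same total mass, which is at most $|b|$. By Lemma \ref{stay} and \eqref{contr}, w.o.p. both solutions stay rigid.

\emph{Low frequencies.} For a frequency $0<|k|\le t^{-9/10}$, let $f(y)=e^{-\sqrt{-1}\,ky}$ and $U=\sum_j\int_{x_j}^{x_j'}f$. By rigidity, $|U-\hat u(k)|\prec|k||b|$. Apart from the forcing, the drift of $U$ is $\mathcal Q(x')-\mathcal Q(x)$, where
$$\mathcal Q(x)=\frac\beta2\sum_{j,l}\mathfrak q(x_j,x_l)+\Big(1-\frac\beta2\Big)\sum_jf'(x_j)$$
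and $\mathfrak q(y,y')=(f(y)-f(y'))K(y-y')$. Expanding $\mathfrak q$ as a trigonometric polynomial gives $\int_\T\partial_1\mathfrak q(y,y')dy'=-\pi|k|f(y)$. Moreover $|\partial_1\partial_2\mathfrak q|\le C\min\{|k|^3,|k|/|y-y'|^2\}$, whose integral in $y'$ is $O(k^2)$. So $\partial_j\mathcal Q=-\pi\beta|k|f(x_j)+O_\prec(k^2)$ on rigid points, and
$$dU=\big(-\pi\beta|k|U+O_\prec(k^2|b|)\big)ds+\big(f(i)+O_\prec(|k|)\big)b(ds)+d\mathcal M.$$
The martingale $\mathcal M$ has quadratic variation rate at most $2k^2|b|^2$. Hence w.o.p., for all such $k$ and all $s\le T$,
\begin{equation}\label{low}
|\hat u(k,s)-\hat{\bar u}(k,s)|\le n^{o(1)}(k^2T+|k|\sqrt T)|b|\le t^{-1/3}|b|.
\end{equation}
For $k=0$ the difference vanishes.

\emph{High frequencies.} Let $\mathsf P$ be the projection onto the frequencies $|k|\le t^{-9/10}$. There is no forcing in the window $[T-t^{19/20},T]$. Since $-K'(y)\ge|y|^{-2}$, rigidity gives, in this window,
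\begin{align*}
\frac d{ds}\|u\|_2^2&\le-n^{-o(1)}\sum_{j\ne l}\frac{(u_j-u_l)^2}{|j-l|^2}\le-n^{-o(1)}\ip u{\Lambda u}\\
&\le-n^{-o(1)}t^{-9/10}\big(\|u\|_2^2-\|\mathsf Pu\|_2^2\big).
\end{align*}
By Gronwall's lemma, $\|u(T)\|_2^2$ exceeds the supremum of $\|\mathsf Pu\|_2^2$ over the window by at most a negligible multiple of $|b|^2$. In the window, \eqref{low} and the definition of $p_s$ give
$$\|\bar u(T)\|_2\le Ct^{-1/2}|b|,\qquad\|\mathsf Pu(s)-\bar u(T)\|_2\le Ct^{-11/20}|b|.$$
It follows that $\|(1-\mathsf P)u(T)\|_2^2\le Ct^{-21/20}|b|^2$, and so $\|u(T)-\bar u(T)\|_2\le Ct^{-21/40}|b|$.

Since the masses agree, $\|u-\bar u\|_1=2\sum_j(\bar u_j-u_j)_+$ at time $T$. Split the sum at distance $L=t^{1.03}$ from the site $i$. The near part is at most $C\sqrt L\,t^{-21/40}|b|$. By \eqref{kernel} and $u\ge0$, the far part is at most $CT|b|/L$. Both are $O(t^{-c_0}|b|)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{gauss}]
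The construction explores level lines of a free field in a strip. Only its effect on the Neumann side is needed, and we describe that directly. Let $H(z)=\frac2\pi\arctan e^{z/2}$.

A \emph{state} is a partition of $(0,1)$ into intervals, called cells, which may be single points. Each nondegenerate cell carries two numbers $v_\pm\in[0,1]$ and a function $\xi$ with $\xi-\xi_*$ nondecreasing. On such a cell put $D=v_-+(v_+-v_-)H(\xi)$. For $y\ne y'$ in the same cell, define $\Sigma(y,y')$ by \eqref{cov} with $\xi$ in place of $\xi_*$. For different cells put $\Sigma(y,y')=0$.

An \emph{exploration} is a jointly measurable family of continuous $[0,1]$-valued martingales $D_s(y)$ starting from $u$, together with a state known at the terminal time. We require that the terminal values equal $D$ on nondegenerate cells, and that the terminal brackets are
\begin{equation}\label{bracket}
\langle D(y),D(y')\rangle=4(\Sigma_*-\Sigma)(y,y'),\qquad y\ne y'.
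\end{equation}
The trivial exploration has one cell, with $\xi=\xi_*$ and $v_\pm=u$. An \emph{extension} continues the martingales and decreases $\Sigma$.

\emph{Step 1: separation.} If $y$ and $y'$ end in different cells, \eqref{bracket} shows that one of the two martingales has quadratic variation at least $4\Sigma_*(y,y')$. A Brownian motion started at $u$ stays in $[0,1]$ until a time $s\ge c$ with probability at most $Cue^{-\pi^2s/2}$. So, if $|\xi_*(y)-\xi_*(y')|\le1$, separation has probability at most
\begin{equation}\label{sep}
Cue^{-2\pi^2\Sigma_*(y,y')}\le Cu|\xi_*(y)-\xi_*(y')|^\alpha.
\end{equation}
In particular each $y$ lies a.s. in a nondegenerate cell.

\emph{Step 2: limits.} A sequence of successive extensions has a limit, which is again an exploration. Indeed, the bounded martingales and their brackets converge. Put two points in the same limiting cell if they are never separated and their nondecreasing $\xi$-distance stays bounded. On such a cell, $\xi$ converges after subtracting its value at a reference point. Along a subsequence, $v_\pm$ converge and the subtracted value converges in $[-\infty,\infty]$. The limit of $D$ thus has the required form, with $v_-=v_+$ if the subtracted value diverges.

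\emph{Step 3: progress.} Consider a cell with $(v_-,v_+)\notin\{(0,0),(1,1)\}$. By symmetry assume $v_-\le v_+$. As $\alpha<1$, there is $w\in[0,1-\sqrt\alpha]$ with $v_--\sqrt\alpha<w<v_+$. Then $j_-=w-v_-$ and $j_+=v_+-w-\sqrt\alpha$ both exceed $-\sqrt\alpha$. Let $U^-\le U\le U^+$ start from $0$ and solve
$$dU^\pm=\coth\frac{U^\pm-U}2\,ds,\qquad dU=2\,dB-\sum_\pm\frac{j_\pm}{\sqrt\alpha}\,\frac{ds}{\sinh((U^\pm-U)/2)}.$$
Up to a bounded drift, this is the driving process of $\mathrm{SLE}_4(\rho_-;\rho_+)$ in strip coordinates, with $\rho_\pm=2j_\pm/\sqrt\alpha>-2$. For such weights the process exists and satisfies the equations in integrated form \cite[Section 2.2]{MiS}, \cite{SW}. It does not explode. Indeed $U^+-U^-$ increases, so after time $0$ only one gap is small at a time, and that gap is of Bessel type with dimension $2+j_\pm/\sqrt\alpha>1$.

On the cell, let $\xi$ evolve by $\partial_s\xi=\tanh((\xi-U)/2)$, which expands distances, and set
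$$D_s=v_-+j_-H(\xi-U^-)+\sqrt\alpha\,H(\xi-U)+j_+H(\xi-U^+).$$
This is a convex combination of $v_-$, $w$, $w+\sqrt\alpha$ and $v_+$, so it lies in $[0,1]$. From $H'(z)=(2\pi\cosh(z/2))^{-1}$ we compute
\begin{align*}
dH(\xi-U)&=-H'(\xi-U)\,dU,\\
dH(\xi-U^\pm)&=-\frac{H'(\xi-U)}{\sinh((U^\pm-U)/2)}\,ds,\\
d\Sigma(y,y')&=-\alpha\,H'(\xi(y)-U)H'(\xi(y')-U)\,ds.
\end{align*}
Hence $dD_s=-2\sqrt\alpha\,H'(\xi-U)\,dB$, and \eqref{bracket} is preserved.

The smaller of the two gaps $|U^\pm-U|$ is a.s. unbounded. Otherwise, since their sum is at least $2s$, one gap would stay bounded while the other tends to infinity. But the drift of the first would then eventually exceed a positive constant, which is impossible. Now argue as in Step 2, along times at which both gaps tend to infinity. Each limiting cell stays within bounded distance of at most one of $U^-,U,U^+$, so the limit is a state. We have obtained an extension that strictly increases the conditional expectation of $\int D^2$.

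\emph{Step 4: exhaustion.} Extend repeatedly, each time gaining in $\E\int D^2$ at least half of the supremum of the possible gains. These suprema tend to zero, since $\int D^2\le1$. An extension of the limit exploration extends every stage, so it gains nothing. By Step 3, in the limit $D$ is a.s. identically $0$ or identically $1$ on each nondegenerate cell. The martingale property gives $\E D(y)=u$. The bound on $\PP(D(y)\ne D(y'))$ follows from \eqref{sep} and the trivial bound $2u$.

\emph{Step 5: the two fields.} The kernel $\Sigma$ is positive semidefinite. Given the exploration, let $\mathfrak g$ be a centered Gaussian field with covariance $\Sigma$, and set
$$\mathfrak h=\mathfrak g+\frac{u-D}2,\qquad\mathfrak h'=\mathfrak g-\frac{u-D}2.$$
For bounded $f$, the martingale $\frac12\int f(u-D_s)$ has the bounded terminal bracket $(\Sigma_*-\Sigma)(f,f)$. Its exponential martingale gives
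$$\E\exp\Big(\pm\frac i2\int f(u-D)-\frac12\Sigma(f,f)\Big)=\exp\Big(-\frac12\Sigma_*(f,f)\Big).$$
So $\mathfrak h$ and $\mathfrak h'$ are both Gaussian with covariance $\Sigma_*$, and $\mathfrak h'+u-\mathfrak h=D$.
\end{proof}

\end{document}
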